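# A Short Proof of Relative Entropy Concentration for Count Vectors, with a Corrected Distance Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Oikonomou (2024) states a concentration theorem for count vectors under linear constraints whose data are scaled by a factor $c$. The rounded maximizer of the generalized relative entropy is to have at least $Kc^{-\beta}e^{\alpha c}$ times as many realizations as all admissible vectors far from it, in entropy value or in $\ell_\infty$ distance. We give a short, self-contained treatment under the same standing assumptions: a prior $\geqslant 1$, a bounded feasible set, and a maximizer $>1/2$. For entropy value we obtain the stated $\alpha$ and $\beta$, and a larger $K$. For distance the theorem is false as printed, as we show with three variables and one constraint. We prove that case with the same $\beta$, the larger $K$, and a smaller explicit $\alpha$, which is positive when the tolerance on the constraints is small. One application of the Cauchy–Schwarz inequality replaces the original case analysis.

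# Table of contents

1. Introduction
2. The generalized relative entropy
3. Concentration around the maximum value
4. Concentration around the maximizing vector
5. Large problems: the concentration threshold
6. Probabilistic formulation
7. Example
8. Conclusion

Appendix A. Proofs

# 1 Introduction

Entropy concentration goes back to Jaynes [Jay83]. Explicit bounds were given for frequency vectors in [OG16], and for count vectors of unknown sum in [Oik17]. In [Oik24] Oikonomou added a prior and introduced the generalized relative entropy $G(x\|\mu)$. The main result there, Theorem 6.1, says how far a problem must be scaled before the optimal count vector outweighs all vectors far from it. "Far" refers either to the maximum value $G^*$ or to the maximizer $x^*$, and we speak of the $G^*$-case and the $x^*$-case.

We prove the $G^*$-case in full, with a threshold no larger than the stated one. *The $x^*$-case is false as printed*: in Example 7.1 all its hypotheses hold, yet the ratio that should grow exponentially tends to 0. We therefore prove that case with a corrected exponent. Our theorem accepts any positive lower bound on the entropy lost far from $x^*$, so it also gives the printed statement whenever the printed exponent is such a bound.

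§2 fixes the setting. §3 proves one inequality from which both cases follow, and §4 bounds the loss of entropy away from $x^*$. The main result is Theorem 5.1 in §5. §6 treats priors that are probability vectors, and §7 contains the counterexample.

The proof uses no result of [Oik17] or [Oik24], and differs from the one there in three places.

- **Growth around $x^*$.** Appendix B of [Oik24] minimizes a Taylor remainder over the faces of a cube and then over three further parameters, with several cases and computer algebra. We move the point onto a hyperplane normal to $\nabla G(x^*)$ and apply Cauchy–Schwarz once, as in the proof of the Cramér–Rao inequality.
- **Rounding.** The number of realizations is monotone in real arguments. Evaluating it at $cx^*-1/2$ gives a lower bound with no error terms to follow under scaling.
- **Counting.** We sum two coordinates with the binomial Chernoff bound, and keep vectors with zero entries. The reduction to two letters is due to Mardia et al. [MJT+19], whose Theorem 3 has the same order in $n$ as our Lemma 3.2, with other constants.

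# 2 The generalized relative entropy

The definitions in this section come from [Oik24]. Proofs not given in the text are in the Appendix.

**Notation.** Vectors have $m\geqslant2$ entries, and inequalities are element-wise. $N_n$ is the set of non-negative integer vectors with sum $n$, and $[x]$ is $x$ rounded to nearest integers. We take $0\ln0=0$ and $0^0=1$. Unless we say otherwise, $\mu\geqslant1$.

## 2.1 Definition and basic properties

For $\nu\in N_n$, and for $x\geqslant0$ with sum $s$, the number of realizations and the generalized relative entropy are

$$\#_\mu\nu\triangleq n!\prod_i\frac{\mu_i^{\nu_i}}{\nu_i!},\qquad G(x\|\mu)\triangleq\sum_ix_i\ln\frac{\mu_is}{x_i}.\tag{2.1}$$

We usually omit $\mu$, and write $\#X=\sum_{\nu\in X}\#\nu$ for a set $X$.

$G$ is continuous and $G(cx)=cG(x)$. Its partial derivatives $\ln(\mu_is/x_i)$ are positive for $x>0$, so it is non-decreasing in each coordinate. At $y>0$ its negative Hessian is the form

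$$Q_y(u)\triangleq\sum_i\frac{u_i^2}{y_i}-\frac{(\sum_iu_i)^2}{\sum_iy_i}=\sum_i\frac{(u_i-ay_i)^2}{y_i},\qquad a=\frac{\sum_iu_i}{\sum_iy_i}.\tag{2.2}$$

Hence $G$ is concave. If $z>0$ and $z+u\geqslant0$, Taylor's theorem gives a point $y=z+tu$, $0<t<1$, with

$$G(z+u)=G(z)+\nabla G(z)\cdot u-\tfrac12Q_y(u).\tag{2.3}$$

## 2.2 Maximization and tolerances

Given matrices $A,C$, data $b,d$, and positive error vectors $\tilde b,\tilde d$, let

$$\mathcal C(\delta)\triangleq\{x\geqslant0:\ |Ax-b|\leqslant\delta\tilde b,\ Cx\leqslant d+\delta\tilde d\}.$$

We assume that $\mathcal C(0)$ is non-empty and bounded, and denote by $s_1,s_2$ the least and greatest sums of its points. Let $x^*$ maximize $G$ over $\mathcal C(0)$. *We assume throughout that $x^*>1/2$.* Put

$$G^*\triangleq G(x^*),\qquad s^*\triangleq\sum_ix_i^*,\qquad M\triangleq\|x^*\|_\infty,\qquad g_i\triangleq\ln\frac{\mu_is^*}{x_i^*}>0.$$

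Then $g\cdot x^*=G^*>0$, and $g$ is the gradient of $G$ at every positive multiple of $x^*$.

The constraints are affine, so the KKT conditions hold ([BV04], §5.5.3). That is, $g=A^T\lambda^*+C^T\xi^*$ for multipliers with $\xi^*\geqslant0$ and $\xi^*\cdot(Cx^*-d)=0$. Thus $g\cdot(x-x^*)=\lambda^*\cdot(Ax-b)+\xi^*\cdot(Cx-d)$, and

$$g\cdot x\leqslant G^*+\delta\tilde G\quad\text{on }\mathcal C(\delta),\qquad\tilde G\triangleq|\lambda^*|\cdot\tilde b+\xi^*\cdot\tilde d.\tag{2.4}$$

## 2.3 Scaling and the optimal count vector

Scaling by $c\geqslant1$ multiplies $b,d,\tilde b,\tilde d$ by $c$. By homogeneity it turns $\mathcal C(\delta),x^*,G^*$ into $c\,\mathcal C(\delta),cx^*,cG^*$. The symbols of §2.2 will always refer to the unscaled problem. The optimal count vector is $\nu^*\triangleq[cx^*]$, and the admissible count vectors form the set

$$\mathcal N\triangleq c\,\mathcal C(\delta)\cap\bigcup_{n_1\leqslant n\leqslant n_2}N_n,\qquad n_1\triangleq cs_1-\frac m2,\quad n_2\triangleq\lceil cs_2\rceil+\frac m2.$$

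With $\|A\|_\infty$ the largest $\ell_1$ norm of a row of $A$, define

$$\rho_\infty\triangleq\min\left(\frac{\tilde b_{\min}}{\|A\|_\infty},\frac{\tilde d_{\min}}{\|C\|_\infty}\right),\qquad h\triangleq\sum_i\frac1{x_i^*-1/2}-\frac{m^2}{s^*}.$$

An absent type of constraint is left out of the minimum. We have $h>0$ by the inequality of arithmetic and harmonic means. The next statement and its proof follow [Oik17].

**Proposition 2.1.** *Let $c\geqslant1$ and $\delta>0$. Then $G(\nu^*)\geqslant cG^*-\frac12\sum_ig_i-\frac h{8c}$. If $c\geqslant1/(2\delta\rho_\infty)$, then $\nu^*\in\mathcal N$.*

# 3 Concentration around the maximum value

For $\eta\in(0,1)$, the far and near vectors of the $G^*$-case are

$$\mathcal B(\delta,\eta)\triangleq\{\nu\in\mathcal N:G(\nu)<(1-\eta)cG^*\},\qquad\mathcal A(\delta,\eta)\triangleq\mathcal N\setminus\mathcal B(\delta,\eta).$$

We need a lower bound for one rounded vector and an upper bound for a sublevel set of $G$.

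**Lemma 3.1.** *If $x\geqslant1/2$ has sum $s$, then*

$$\#[x]\geqslant\frac{e^{G(x)}}{(2\pi s)^{(m-1)/2}\sqrt{\mu_1\cdots\mu_m}}.$$

**Lemma 3.2.** *For any $\mu>0$, integer $n\geqslant0$ and real $E$, we have $\#\{\nu\in N_n:G(\nu)\leqslant E\}\leqslant U(n)e^E$, where*

$$U(t)\triangleq2\sum_{l=1}^{m-1}\binom{m-1}l\omega_l\,t^{(l-1)/2},\qquad\omega_l\triangleq\frac{\sqrt\pi}{2^{(l-1)/2}\,\Gamma(l/2)}.$$

*Further, $U(t)\leqslant\omega_m(\sqrt t+\sqrt m)^m/\sqrt t$ for $t>0$.*

To sum over $n$, put

$$t_1\triangleq\max(0,s_1-m/2),\qquad t_2\triangleq s_2+m/2+2,\qquad W\triangleq(\sqrt{t_2}+\sqrt m)^{m+1}-(\sqrt{t_1}+\sqrt m)^{m+1}.$$

For every integer $n\geqslant0$ in $[n_1,n_2]$, the interval $[n,n+1]$ lies in $[ct_1,ct_2]$. Since $U$ is non-decreasing and $U(ct)\leqslant c^{m/2-1}U(t)$,

$$\sum_nU(n)\leqslant\int_{ct_1}^{ct_2}U(t)\,dt\leqslant c^{m/2}\int_{t_1}^{t_2}U(t)\,dt\leqslant\frac{2\omega_mW}{m+1}\,c^{m/2}.$$

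Taking $x=cx^*$ in Lemma 3.1 and $E=c(G^*-\alpha)$ in Lemma 3.2 now gives the inequality behind both cases.

**Lemma 3.3.** *Let $c\geqslant1$ and $\alpha\in\mathbb R$. If $G\leqslant c(G^*-\alpha)$ on a set $X\subseteq\mathcal N$, then $\#\nu^*\geqslant Kc^{-\beta}e^{\alpha c}\,\#X$, where*

$$\beta\triangleq m-\frac12,\qquad K\triangleq\frac{(m+1)\,\Gamma(m/2)}{2\pi^{m/2}\,(s^*)^{(m-1)/2}\sqrt{\mu_1\cdots\mu_m}\;W}.\tag{3.1}$$

In particular, this applies to $\mathcal B(\delta,\eta)$ with $\alpha=\eta G^*$.

# 4 Concentration around the maximizing vector

For $\vartheta>0$, the far and near vectors of the $x^*$-case are

$$\mathcal B(\delta,\vartheta)\triangleq\{\nu\in\mathcal N:\|\nu-cx^*\|_\infty>c\vartheta M\},\qquad\mathcal A(\delta,\vartheta)\triangleq\mathcal N\setminus\mathcal B(\delta,\vartheta).$$

Call a number $\alpha$ a *gap* if

$$G(x)\leqslant G^*-\alpha\quad\text{for all }x\in\mathcal C(\delta)\text{ with }\|x-x^*\|_\infty>\vartheta M.$$

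By homogeneity, Lemma 3.3 applies to $\mathcal B(\delta,\vartheta)$ with any gap. To give an explicit one, let

$$\tau\triangleq\frac{\delta\tilde G}{G^*},\qquad\kappa\triangleq\frac{(2g_{\min}-g_{\max})\,s^*}{G^*+\delta\tilde G}.$$

Here $\kappa\leqslant1$, because $g_{\min}s^*\leqslant G^*$.

**Lemma 4.1.** *If $\delta\geqslant0$ and $\tau<\vartheta\leqslant s^*/(2M)-1$, then*

$$\alpha_0\triangleq\frac{(\vartheta-\tau)^2M}{2(1+\vartheta)\big(1-\kappa(1+\vartheta)M/s^*\big)}-\delta\tilde G\tag{4.1}$$

*is a gap. The upper restriction on $\vartheta$ can be dropped if $\kappa$ is replaced by $\min(\kappa,0)$.*

For fixed $\vartheta$, $\alpha_0$ is positive once $\delta$ is small enough. The exponent printed in [Oik24] is (4.1) with $\tau$ replaced by 0 and $\kappa$ by 1. The term $\tau$ accounts for the displacement of the maximizer by the tolerance. The factor $\kappa$ accounts for the sum of $x$ being free to vary while $g\cdot x$ stays fixed. The two exponents agree when $\delta=0$ and all $g_i$ are equal.

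The gap condition cannot be relaxed at any point whose sum lies in $[s_1,s_2]$:

**Proposition 4.2.** *Let $\delta>0$, and let $x\in\mathcal C(\delta)$ satisfy $s_1\leqslant\sum_ix_i\leqslant s_2$ and $\|x-x^*\|_\infty>\vartheta M$. Then*

$$\limsup_{c\to\infty}\frac1c\ln\frac{\#\nu^*}{\#\mathcal B(\delta,\vartheta)}\leqslant G^*-G(x).$$

# 5 Large problems: the concentration threshold

## 5.1 The threshold

Fix $\delta>0$ and $\varepsilon\in(0,1)$. In the $G^*$-case let $\alpha=\eta G^*$, and in the $x^*$-case let $\alpha$ be a positive gap. Define three numbers.

- $c_1\triangleq1/(2\delta\rho_\infty)$.
- In the $G^*$-case, $c_2$ is the positive root of $\alpha c=\frac12\sum_ig_i+\frac h{8c}$. In the $x^*$-case, $c_2\triangleq1/(2\vartheta M)$.
- $c_3$ is the least number $\geqslant1$ such that $Kc^{-\beta}e^{\alpha c}\geqslant1/\varepsilon$ for all $c\geqslant c_3$.

Write $\mathcal A,\mathcal B$ for the sets of either case. For $c\geqslant\max(1,c_1,c_2)$, Proposition 2.1 and $\|\nu^*-cx^*\|_\infty\leqslant1/2$ put $\nu^*$ in $\mathcal A$. For $c\geqslant c_3$, Lemma 3.3 gives $\#\mathcal B\leqslant\varepsilon\,\#\nu^*$. When both hold, $\#\mathcal B\leqslant\varepsilon\,\#\mathcal N$. This proves the main result.

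**Theorem 5.1.** *Let $\mu\geqslant1$, let $\mathcal C(0)$ be bounded with maximizer $x^*>1/2$, and let $\delta>0$, $\varepsilon\in(0,1)$. In the $G^*$-case take $\alpha=\eta G^*$. In the $x^*$-case take any positive gap $\alpha$, for instance the $\alpha_0$ of Lemma 4.1 when it is positive. Scale the problem by $c\geqslant1$.*

1. *If $c\geqslant\max(c_1,c_2)$, then $\nu^*\in\mathcal A$.*
2. *With $K,\beta$ as in (3.1), $\#\nu^*\geqslant Kc^{-\beta}e^{\alpha c}\,\#\mathcal B$.*
3. *If $c\geqslant\hat c\triangleq\max(c_1,c_2,c_3)$, then*

$$\frac{\#\nu^*}{\#\mathcal B}\geqslant\frac1\varepsilon\qquad\text{and}\qquad\frac{\#\mathcal A}{\#\mathcal N}\geqslant1-\varepsilon.$$

The first ratio is read as $\infty$ if $\mathcal B$ is empty. To compute $c_3$, set $\gamma\triangleq\ln(1/\varepsilon K)$ and $f(c)\triangleq\alpha c-\beta\ln c-\gamma$.

**Proposition 5.2.** *If $\alpha\geqslant\gamma$, then $c_3=1$. Otherwise $c_3$ is the only root of $f$ in $(1,\infty)$, and*

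$$\frac\gamma\alpha\leqslant c_3\leqslant\frac\gamma\alpha+\frac{2\beta}\alpha\ln\frac{\beta+\gamma}\alpha.$$

*The same holds with any smaller positive constant in place of $K$.*

## 5.2 Comparison with the original statement

The constant in (6.8) of [Oik24] equals our $K$ multiplied by

$$e^{-m/12-h/8}\prod_i\left(\frac{x_i^*}{x_i^*+1/2}\right)^{1/2}<1.$$

The numbers $\beta,c_1,c_2$ are the same, and by Proposition 5.2 the recipe (6.9) there agrees with our definition of $c_3$. So for the same $\alpha$ our threshold is no larger. Theorem 5.1 thus contains the $G^*$-case of [Oik24, Theorem 6.1], and it contains the $x^*$-case whenever the printed exponent is a gap.

**Remark 5.3.** The comparison involves three points of reading.

1. The lower limit in [Oik24] is $\lceil cs_1\rceil-m/2$, which for odd $m$ can exclude $\nu^*$ itself. Our $\mathcal B$ is at least as large, so the bounds on it carry over. The claims about $\mathcal A$ hold for the narrower range, by the same proof, whenever that range includes the sum of $\nu^*$.
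2. We take $c_2$ from the display preceding (6.5) there. The term $m^2/s^*$ is miscopied in (6.5) itself.
3. We read the tolerance $1/2\rho_\infty$ in the last inequality of Theorem 6.1 as $\delta$, as in Theorem 7.1 of that paper.

**Remark 5.4.** Scaling (4.10) of [Oik24] produces a factor $c^{-(m-1)/2}$, whereas (6.1) there has $c^{-(m/2-1)}$. That argument therefore yields only $\beta=m$. The Chernoff step in Lemma 3.2 supplies the missing $\sqrt c$.

# 6 Probabilistic formulation

Now let $\mu>0$ have sum 1, so that $\#_\mu\nu$ is a multinomial probability, and keep the other assumptions. In the $G^*$-case assume $G^*<0$, define $\mathcal B$ by $G(\nu)<(1+\eta)cG^*$, and take $\alpha=\eta|G^*|$. In the $x^*$-case take any positive gap.

Lemma 3.2 already covers this prior. Lemma 3.1 and the inequality of Proposition 2.1 do not use the optimality of $x^*$, so we may apply them with the prior $(1,\dots,1)$. We then restore $\mu$ by means of

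$$\sum_i\nu_i^*\ln\mu_i\geqslant\sum_icx_i^*\ln\mu_i-\frac12\sum_i\ln\frac1{\mu_i}.$$

Hence Theorem 5.1 holds with $1/\mu_i$ in place of $\mu_i$ in $K$ and in the $g_i$ defining $c_2$. This is the substitution made in [Oik24, Theorem 7.1]. Lemma 4.1 uses $\mu\geqslant1$, and we do not claim (4.1) for these priors.

# 7 Example

**Example 7.1.** Take $\mu=(1,1,9)$ and the single constraint

$$x_1+x_2+3x_3=25,\qquad\tilde b=25.$$

At $(5,5,5)$ the gradient of $G$ is $(1,1,3)\ln3$, which is normal to the constraint. Hence

$$x^*=(5,5,5),\qquad G^*=\tilde G=25\ln3=27.465\ldots,\qquad s_1=25/3,\qquad s_2=25.$$

Let $\vartheta=1/2=s^*/(2M)-1$. Lemma 5.2 of [Oik24] asserts that $G^*-G(x)\geqslant5/6$ for feasible $x$ with $\|x-x^*\|_\infty>5/2$. But $w=(8,5,4)$ is such a point, and

$$G^*-G(w)=8\ln\frac{24}{17}+5\ln\frac{15}{17}+4\ln\frac{12}{17}=0.7396\ldots<\frac56.$$

[One visible error is in §B.3 there, which derives two candidate lower bounds and keeps the larger.]

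The theorem fails as well. Let $\delta=0.03$. Then $\delta\tilde G=0.8239\ldots<5/6$, so the hypotheses of [Oik24, Theorem 6.1] hold, including its condition (6.6). For $c$ a multiple of 100, the vector $\nu=1.03\,cw$ is integral, has sum $17.51c$, and belongs to $\mathcal B(\delta,\vartheta)$. Its entropy is

$$G(\nu)=(27.527\ldots)\,c>(G^*+0.06)\,c.$$

On the other hand $\#\nu^*\leqslant3^{15c}\,9^{5c}=e^{cG^*}$. By Lemma 3.1 applied to $\nu$,

$$\frac{\#\nu^*}{\#\mathcal B(\delta,\vartheta)}\leqslant331\,c\,e^{-0.06c}\longrightarrow0.$$

No threshold exists for these parameters.

A small tolerance does not rescue the printed exponent. With $\delta=0.001$ it exceeds $0.80$, while Proposition 4.2 applied to $w$ bounds the true rate by $0.74$. Here Theorem 5.1 gives concentration with $\alpha_0>0.29$.

# 8 Conclusion

Both kinds of concentration follow from one comparison, between the rounded maximizer and a sublevel set of $G$. For entropy value this proves the theorem of [Oik24] with a better constant. For distance one also needs a gap. The printed formula is not always one, but for $\mu\geqslant1$ the modification in Lemma 4.1 is.

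# Appendix A Proofs

We use Stirling's formula in Binet's form ([WW27], §12.31): for $t>0$, $\Gamma(t)=\sqrt{2\pi/t}\,(t/e)^te^{r(t)}$ with $r$ positive and decreasing. The duplication formula then gives $\Gamma(t+\frac12)=\sqrt{2\pi}\,(t/e)^te^{r(2t)-r(t)}$, so

$$\Gamma(t+\tfrac12)\leqslant\sqrt{2\pi}\,(t/e)^t\leqslant\sqrt t\;\Gamma(t).\tag{A.1}$$

The middle term is Burnside's approximation [Bur17] to the left one.

**Proof of Proposition 2.1**

Let $u=-(\frac12,\dots,\frac12)$. By monotonicity and (2.3),

$$G(\nu^*)\geqslant G(cx^*+u)=cG^*-\tfrac12\sum_ig_i-\tfrac12Q_y(u).$$

Here $y_i\geqslant c(x_i^*-\frac12)$ and $\sum_iy_i\leqslant cs^*$, so $Q_y(u)\leqslant h/(4c)$.

The sum of $\nu^*$ is within $m/2$ of $cs^*$, hence in $[n_1,n_2]$. If $c\geqslant1/(2\delta\rho_\infty)$, then $\|\nu^*/c-x^*\|_\infty\leqslant\delta\rho_\infty$. Passing from $x^*$ to $\nu^*/c$ then changes the entries of $Ax$ by at most $\delta\tilde b_{\min}$, and those of $Cx$ by at most $\delta\tilde d_{\min}$. So $\nu^*/c\in\mathcal C(\delta)$. ∎

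**Proof of Lemma 3.1**

Extend $\#$ to real $y\geqslant0$ by writing $\Gamma(t+1)$ for $t!$. The function $\psi=\Gamma'/\Gamma$ is increasing, so

$$\partial_i\ln\#y=\psi\big(1+\textstyle\sum_jy_j\big)-\psi(1+y_i)+\ln\mu_i\geqslant0.$$

Since $[x]\geqslant x-\frac12$, it follows that

$$\#[x]\geqslant\Gamma(s+1-m/2)\prod_i\frac{\mu_i^{x_i-1/2}}{\Gamma(x_i+\frac12)}.$$

Using $\Gamma(t+\frac12)\leqslant\sqrt s\,\Gamma(t)$, valid for $t\leqslant s$, a total of $m-2$ times, and then (A.1) once more,

$$\Gamma(s+1-m/2)\geqslant s^{1-m/2}\,\Gamma(s)\geqslant s^{(1-m)/2}\sqrt{2\pi}\,(s/e)^s.$$

Also $\Gamma(x_i+\frac12)\leqslant\sqrt{2\pi}\,(x_i/e)^{x_i}$. As $e^{G(x)}=s^s\prod_i(\mu_i/x_i)^{x_i}$, the lemma follows. ∎

**Proof of Lemma 3.2**

The case $n=0$ is immediate, so let $n\geqslant1$.

*1. Two coordinates.* For $m=2$ we have $U=2$, and the claim is the Chernoff bound (cf. [DZ10], remarks on Theorem 2.2.3). We include its proof. Among the vectors $(j,n-j)$ with $G\leqslant E$ and $j/n\leqslant\mu_1/(\mu_1+\mu_2)$, if there are any, let $J$ be the largest $j$. If $J=0$, their total is $\mu_2^n=e^{G(0,n)}\leqslant e^E$. Otherwise put $q=J/n$. Then $\mu_1/q\geqslant\mu_2/(1-q)$, so for $j\leqslant J$

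$$\frac{\#(j,n-j)}{\binom njq^j(1-q)^{n-j}}=\Big(\frac{\mu_1}q\Big)^j\Big(\frac{\mu_2}{1-q}\Big)^{n-j}\leqslant e^{G(J,n-J)}\leqslant e^E.$$

The denominators sum to at most 1, so the total is again at most $e^E$. The other tail is symmetric.

*2. Merging.* For $m>2$ let $\nu'=(\nu_1+\nu_2,\nu_3,\dots,\nu_m)$ and $\mu'=(1,\mu_3,\dots,\mu_m)$. By (2.1),

$$\#_\mu\nu=\#_{\mu'}\nu'\cdot\#_{(\mu_1,\mu_2)}(\nu_1,\nu_2),\qquad G(\nu\|\mu)=G(\nu'\|\mu')+G\big((\nu_1,\nu_2)\|(\mu_1,\mu_2)\big).$$

By step 1, the vectors with a given $\nu'$ and $G\leqslant E$ contribute at most $2e^EP(\nu')$, where

$$P(\nu')\triangleq e^{-G(\nu'\|\mu')}\,\#_{\mu'}\nu'=\frac{n!}{n^n}\prod_i\frac{(\nu'_i)^{\nu'_i}}{\nu'_i!}.$$

*3. Summing.* The sum of the $P(\nu')$ is Shtarkov's sum [Sht87], which we estimate in the standard way. If $\nu'$ has $l$ non-zero entries $k_1,\dots,k_l$, Stirling's formula and $r(n)\leqslant\sum_ir(k_i)$ give

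$$P(\nu')\leqslant(2\pi)^{-(l-1)/2}\sqrt{n/(k_1\cdots k_l)}.$$

Moreover,

$$\sum_{k_i\geqslant1,\ k_1+\dots+k_l=n}(k_1\cdots k_l)^{-1/2}\leqslant\frac{\pi^{l/2}}{\Gamma(l/2)}\,n^{l/2-1}.$$

This is an equality for $l=1$, and the induction step is

$$\sum_{0<j<n}\frac{j^{l/2-1}}{\sqrt{n-j}}\leqslant\int_0^n\frac{t^{l/2-1}}{\sqrt{n-t}}\,dt=\frac{\sqrt\pi\,\Gamma(l/2)}{\Gamma((l+1)/2)}\,n^{(l-1)/2}.$$

The sum is at most the integral because the integrand is convex for $l=1$ and increasing for $l\geqslant2$. So each of the $\binom{m-1}l$ supports of size $l$ contributes at most $\omega_ln^{(l-1)/2}$ to $\sum P(\nu')$. This proves the first claim.

*4. The bound on $U$.* By (A.1), $\omega_l\leqslant\sqrt l\,\omega_{l+1}$. Hence $\omega_l\leqslant\sqrt{l/m}\;m^{(m-l)/2}\omega_m$ for $l<m$. Also $\binom{m-1}l=(1-l/m)\binom ml$, and $2(1-p)\sqrt p\leqslant2\sqrt{p(1-p)}\leqslant1$ on $[0,1]$. Therefore

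$$U(t)\leqslant\omega_m\sum_{l=1}^{m-1}\binom mlm^{(m-l)/2}t^{(l-1)/2}\leqslant\omega_m\frac{(\sqrt t+\sqrt m)^m}{\sqrt t}.\qquad∎$$

**Proof of Lemma 4.1**

Put $z=(1+\tau)x^*$, $T=G^*+\delta\tilde G$ and $v=(\vartheta-\tau)M>0$. Then $G(z)=g\cdot z=T$ and $\nabla G(z)=g$. Let $x\in\mathcal C(\delta)$ have $|x_j-x_j^*|>\vartheta M$ for some $j$. Then $|x_j-z_j|>v$, and $g\cdot x\leqslant T$ by (2.4).

We change $x$ twice without decreasing $G(x)$; it need not remain in $\mathcal C(\delta)$. First increase a coordinate other than $x_j$ until $g\cdot x=T$. On this hyperplane the concave function $G$ is greatest at $z$. So we may next move $x$ toward $z$ until $|x_j-z_j|=v$.

Now $u=x-z$ satisfies $g\cdot u=0$, and (2.3) gives

$$G(x)=T-\tfrac12Q_y(u),\qquad g\cdot y=T,\qquad0<y_j\leqslant z_j+v\leqslant(1+\vartheta)M.$$

Let $\varphi=e_j-(y_j/T)\,g$, where $e_j$ is the $j$th unit vector. Then $\varphi\cdot y=0$ and $\varphi\cdot u=\pm v$. By Cauchy–Schwarz and (2.2),

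$$v^2=\big(\varphi\cdot(u-ay)\big)^2\leqslant Q_y(u)\sum_i\varphi_i^2y_i.$$

Since $\sum_ig_i^2y_i\leqslant g_{\max}T$,

$$\sum_i\varphi_i^2y_i=y_j-\frac{2g_jy_j^2}T+\frac{y_j^2}{T^2}\sum_ig_i^2y_i\leqslant y_j-\frac{\kappa y_j^2}{s^*}.$$

As $\kappa\leqslant1$, the right side increases with $y_j$ on $[0,s^*/2]$, and this interval contains $(1+\vartheta)M$. So it is at most

$$V=(1+\vartheta)M\big(1-\kappa(1+\vartheta)M/s^*\big).$$

Hence $G(x)\leqslant T-v^2/(2V)=G^*-\alpha_0$. With $\min(\kappa,0)$ in place of $\kappa$, the bound remains valid and increases for all $y_j\geqslant0$, which gives the last claim. ∎

**Proof of Proposition 4.2**

For small $t>0$, the point $x'=(1-t)x+tx^*$ is positive and lies in $\mathcal C((1-t)\delta)$. Its sum is in $[s_1,s_2]$, and it is still farther than $\vartheta M$ from $x^*$. Thus $[cx']\in\mathcal B(\delta,\vartheta)$ for all large $c$, and Lemma 3.1 gives $\ln\#\mathcal B(\delta,\vartheta)\geqslant cG(x')-O(\ln c)$.

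On the other hand, $e^{-g\cdot\nu^*}\#\nu^*$ is a multinomial probability with parameter $x^*/s^*$. So $\ln\#\nu^*\leqslant g\cdot\nu^*=cG^*+O(1)$. Let $c\to\infty$ and then $t\to0$. ∎

**Proof of Proposition 5.2**

Since $s_2\geqslant s^*>m/2$, we have $t_2\geqslant t_2-t_1\geqslant m+2$. Therefore

$$W\geqslant(\sqrt{t_2}+\sqrt m)^{m-1}(t_2-t_1)\geqslant(2\sqrt m)^{m-1}(m+2).$$

Together with $s^*>1$ and $\Gamma(m/2)\leqslant m^{(m-1)/2}$, this gives $K\leqslant(2\sqrt\pi)^{-m}<e^{-m}$. Hence $\gamma>\beta$, which is all we use about $K$.

If $\alpha\geqslant\gamma$, then $f(1)\geqslant0$ and $f$ increases on $[1,\infty)$, so $c_3=1$. Otherwise $f(1)<0$, and since $f$ is convex and tends to $\infty$, it has exactly one root $c_3>1$. Clearly $\alpha c_3\geqslant\gamma$.

For the upper bound, let $y=(\beta+\gamma)/\alpha>1$ and $c_0=(\gamma+2\beta\ln y)/\alpha>1$. From $2\ln y\leqslant y$ we get $c_0\leqslant y^2$. So $f(c_0)=\beta\ln(y^2/c_0)\geqslant0$, and $c_3\leqslant c_0$. ∎
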